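\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\title{The Regret Price of Design-Based Inference\\ for Multi-arm Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Design-based inference compares the arms of a bandit on the units actually seen, with no model for the rewards. Existing methods obtain this robustness by exploring much more than a regret-minimizing algorithm would. We determine how much exploration is necessary. Suppose an agent must be valid at level $\alpha$ for every fixed table of bounded rewards and, when the rewards happen to be $iid$, must eventually report at every time that the best arm is significantly best. We show that logarithmic regret suffices. To first order in the gap, the optimal regret is the Lai--Robbins regret multiplied by
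\[
\max\{1,\ \tfrac12\log(1/\alpha)\}.
\]
Thus design-based inference is free exactly when $\alpha\ge e^{-2}$, and costs 50\% more regret at $\alpha=0.05$. We obtain the sharp constant for one-sided bounds of any small prescribed precision as well. The lower bound holds for ordinary confidence intervals. The upper bound is attained by an exact confidence \textit{sequence}, so continuous monitoring adds nothing to the price. The construction replaces inverse propensity weighting by a branching process of short probes, which is subcritical on an inferior $iid$ arm and explodes with the required probability on any reward sequence whose average is too high.
\end{abstract}

\section{Introduction}

A multi-arm bandit (MAB) algorithm earns its low regret by nearly abandoning the arms that look inferior. With $iid$ rewards, an optimal algorithm pulls an arm with small gap $\Delta$ and variance $\sigma^2$ about $(2\sigma^2/\Delta^2)\log T$ times in $T$ rounds \citep{LR,BK}. That is a bounded number of pulls each time the sample doubles. If rewards can drift, so few pulls say little about how the arm would have done on most of the units served.

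\citet{Ham} proposed a design-based analysis of such data. They hold all potential rewards fixed, take each arm's average over the first $t$ units as the estimand, and derive confidence intervals and confidence sequences from the randomization alone. Their aim was to combine a regret-minimizing experiment with conclusions that need neither stationarity nor independence. However, their exact confidence sequence needs assignment probabilities bounded away from zero, which means linear regret. The design of \citet{LB} reduces this to slightly more than $T^{3/4}$ with an asymptotic guarantee. Importance-weighted tests from the adversarial bandit literature reach order $\log^2T$ \citep{BS}. This leaves the basic question open: can a bandit with \textit{optimal} regret support design-based conclusions, and if not, how much must it give up?

We answer this question for algorithms that run indefinitely. A design-based conclusion about the first $t$ units does not carry over to the first $2t$, so it has to be renewed continually. We show that keeping an arm significantly below the best one takes
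\[
\log(1/\alpha)\,\frac{\sigma^2}{\Delta^2}\,\log T
\]
pulls, to first order in $\Delta$. The same pulls can be used for learning, so the overall constant is the maximum of this one and the Lai--Robbins constant.

Attaining this bound poses two difficulties. First, a bounded number of pulls per doubling must control the error over infinitely many doublings, while an $iid$ arm may cause only finitely many false alarms. Second, $\alpha$ is fixed, so a sharp constant leaves no room for the slack in a concentration inequality. We handle both with a self-exciting sampling scheme whose Laplace transform is explicit for every reward table. A sharp integral inequality then bounds its error over all tables.

Section~\ref{sec:setup} gives the setting. Section~\ref{sec:CI} states the lower bound for confidence intervals, and Section~\ref{sec:CS} constructs the matching confidence sequence. Section~\ref{sec:related} discusses related work and limitations. The proofs are in the appendices.

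\section{Setup: Estimands and Regret}
\label{sec:setup}

\subsection{Design-Based Estimands}
There are $K\ge2$ arms $w\in\{0,\dots,K-1\}$, and unit $t$ has potential rewards $Y_t(w)$.

\begin{assumption}[Fixed bounded rewards]
\label{as:table}
The table $y=(Y_t(w))_{t\ge1,w}$ has entries in $[0,1]$ and does not depend on the agent's actions. It is otherwise arbitrary.
\end{assumption}

As in \citet{Ham}, the estimands are
\[
Q_t(w):=\frac1t\sum_{j=1}^tY_j(w),\qquad \tau_t(w,w'):=Q_t(w)-Q_t(w').
\]
A \textit{procedure} chooses $W_t$ from the past data and private randomness, observes $Y_t(W_t)$, and reports lower bounds $\ell_t(w,w')$ for all $w\ne w'$. It is not given a horizon. We write $P_y$ for its law on the table $y$.

\begin{definition}[Design-based validity]
A procedure reports level-$\alpha$ \textit{confidence intervals} if $P_y\{\tau_t(w,w')<\ell_t(w,w')\}\le\alpha$ for all $y,t,w,w'$. It reports a level-$\alpha$ \textit{confidence sequence} if, for every $y$,
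\[
P_y\{\tau_t(w,w')<\ell_t(w,w')\text{ for some }t,w,w'\}\le\alpha .
\]
\end{definition}

\subsection{Regret and Precision}
Validity is required on every table, while performance is measured on $iid$ tables. An \textit{instance} $\nu$ draws all the $Y_t(w)$ independently, from laws $\nu_w$ on $[0,1]$ with means $\mu_w$, variances $\sigma_w^2$ and a unique best arm $w^*$. Let $\Delta_w:=\mu_{w^*}-\mu_w$, and let $N_T(w)$ be the number of pulls of $w$ up to time $T$. The regret is $\sum_w\Delta_wE_\nu N_T(w)$. A procedure is \textit{uniformly good} if its regret is $o(T^\beta)$ for every $\beta>0$ on every instance.

\begin{definition}[Precision]
Let $\rho\in(0,1]$ and $\rho_w:=\min\{\rho,\Delta_w\}$. A procedure is \textit{$\rho$-precise} if, for every instance and every $w\ne w^*$,
\begin{equation}
\label{eq:precise}
P_\nu\{\ell_t(w^*,w)>\Delta_w-\rho_w\}\to1\qquad(t\to\infty).
\end{equation}
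\end{definition}
In words, the lower bound must become positive and exceed $\Delta_w-\rho$. The case $\rho=1$ asks only that the best arm be significantly best. Our results are stated in terms of
\[
\Pi_w:=\max\left\{\frac{2}{\Delta_w^2},\ \frac{\log(1/\alpha)}{\rho_w^2}\right\}.
\]

\section{The Price of Design-Based Confidence Intervals}
\label{sec:CI}

\begin{theorem}[Lower bound]
\label{thm:lower}
Suppose a procedure reports level-$\alpha$ confidence intervals and satisfies \eqref{eq:precise} for an instance $\nu$ and an arm $w\ne w^*$. Then
\begin{equation}
\label{eq:lower}
\liminf_{T\to\infty}\frac{E_\nu N_T(w)}{\log T}\ \ge\ \log(1/\alpha)\,\frac{\sigma_w^2-2\rho_w}{\rho_w^2}.
\end{equation}
If the procedure is also uniformly good, then
\[
\liminf_{T\to\infty}\frac{E_\nu N_T(w)}{\log T}\ \ge\ \Pi_w\sigma_w^2-\frac{2\max\{1,\log(1/\alpha)\}}{\rho_w}.
\]
\end{theorem}

Appendix~\ref{app:lower} gives the proof. The hard alternative raises the mean of arm $w$ at time $j\le t$ by $2\rho_wj/t$, so that most of the change falls where pulls are sparse. For small $\rho_w=\Delta_w$, an algorithm that samples at the Lai--Robbins rate collects about two nats of information against this alternative, however large $t$ is. This is where the threshold $e^{-2}$ comes from.

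Letting $\rho\downarrow0$ in \eqref{eq:lower} shows that, when $\sigma_w>0$, no algorithm with $O(\log T)$ regret admits valid design-based intervals that shrink to $\Delta_w$. The next example shows that even significance can be out of reach.

\begin{example}[Thompson sampling]
Take two Bernoulli arms with means $0.15$ and $0.16$. Thompson sampling attains the Lai--Robbins constant \citep{KKM}, so it pulls the worse arm about $2642\log T$ times. For $\alpha=0.05$ and $\rho=1$, Equation~\eqref{eq:lower} requires at least $3220\log T$ pulls. Hence no valid design-based analysis of these data at the 5\% level has power tending to one.
\end{example}

\section{Design-Based Confidence Sequences with Optimal Regret}
\label{sec:CS}

Our main result matches Theorem~\ref{thm:lower} under the stronger form of validity.

\begin{theorem}[Upper bound]
\label{thm:upper}
Let $\alpha,\varepsilon\in(0,1)$ and $\rho\in(0,1]$. There is a procedure with the following properties.
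\begin{enumerate}
\item[(a)] It reports a level-$\alpha$ confidence sequence on every table.
\item[(b)] On every instance, almost surely, $\ell_t(w^*,w)>\Delta_w-\rho_w$ for all $w\ne w^*$ and all large $t$.
\item[(c)] On every instance and for every $w\ne w^*$,
\[
\limsup_{T\to\infty}\frac{E_\nu N_T(w)}{\log T}\ \le\ \Pi_w(\sigma_w^2+\varepsilon)+\frac{C}{\rho_w},
\]
where $C$ depends only on $K,\alpha,\varepsilon$.
\end{enumerate}
\end{theorem}

The procedure is not told the gaps or the variances. Taking $\rho=1$ in the two theorems gives the following.

\begin{corollary}[Price of significance]
\label{cor:price}
Let $\mathcal N(\nu,w)$ be the infimum of $\limsup_TE_\nu N_T(w)/\log T$ over all uniformly good, $1$-precise procedures that report a level-$\alpha$ confidence sequence. Fix $K$, $\alpha$ and $\sigma_0>0$. Uniformly over instances with $\sigma_w\ge\sigma_0$,
\[
\frac{\mathcal N(\nu,w)}{2\sigma_w^2/\Delta_w^2}\ \longrightarrow\ \max\{1,\ \tfrac12\log(1/\alpha)\}\qquad\text{as }\Delta_w\to0 .
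\]
The limit is the same if only confidence intervals are required.
\end{corollary}

The denominator is, to first order, the optimal constant when no inference is required. The ratio equals $1$ for $\alpha\ge e^{-2}\approx0.135$. It is $1.15$, $1.50$ and $2.30$ at the 10\%, 5\% and 1\% levels. It contains no correction for the number of arms or for repeated looks at the data.

\subsection{Auditing One Arm}
\label{sec:audit}
The building block is an \textit{audit}, which checks that the running average of one arm stays below a threshold. Fix $\delta\in(0,1/8]$, let $n=n(\delta)$ be the integer from Lemma~\ref{lem:score}, and put $b:=2\sqrt n$. An audit has a threshold $c\in[0,1]$, a margin $d\in(0,1]$, a variance guess $s^2\in[\delta,1]$ and an evidence level $L>0$. Define
\[
\frac1\kappa:=1+\frac{(1+\delta)s^2}{4nd},\qquad B:=(1+\kappa)b,\qquad s_0^2:=(1-\delta)s^2,\qquad a:=\frac{2B^2L}{s_0^2\kappa}.
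\]
Time is divided into consecutive \textit{windows} $j=1,2,\dots$ of equal length. Each window is divided into $m$ equal \textit{blocks}.

\paragraph{Scores.} To score a block, request the arm at $n$ independent uniform rounds of that block. Let $y_1,\dots,y_n$ be the rewards, $\hat v$ their unbiased sample variance, and $\xi_1,\dots,\xi_n$ independent random signs. The score is
\begin{equation}
\label{eq:score}
X:=\frac1{\sqrt n}\sum_{i=1}^n\Big(y_i-c+\xi_i\sqrt{(s^2-\hat v)^+}\Big),\qquad |X|\le b .
\end{equation}
The added noise ensures that scores have variance at least about $s^2$ on every table. Every score uses fresh randomness.

\paragraph{Probes.} A probe picks a uniform block of its window and an independent $U\sim\mathrm{Unif}(0,b)$. It scores that block and the following ones in order, and stops as soon as the sum of its scores is at most $U$. Its \textit{length} $\Lambda\ge1$ is the number of scores it takes.

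\paragraph{Self-excitation.} Let $R_i$ be the total length of the probes of window $i$. Given the past, window $j$ receives a Poisson number of independent probes, with mean
\begin{equation}
\label{eq:rate}
\frac aj+\kappa\sum_{i<j}\frac{i^2R_i}{j^2(j-1)} .
\end{equation}

We first study an \textit{ideal} audit, in which every request is answered and a probe that passes the end of its window continues cyclically from the window's first block. We say that it \textit{explodes} in window $j$ if $R_j=\infty$. Write $H_J:=\sum_{j\le J}1/j$.

\begin{theorem}[Branching audit]
\label{thm:audit}
For every $J\ge1$ the ideal audit satisfies the following.
\begin{enumerate}
\item[(a)] Fix any table, and let $\bar y_j$ be the arm's average reward in window $j$. If $\sum_{j\le J}(\bar y_j-c)>H_J$, then the audit explodes by window $J$ with probability at least $1-e^{-L}$.
\item[(b)] Suppose instead that requests are answered by $iid$ draws from a law on $[0,1]$ with mean at most $c-d$ and variance at most $s^2$. Then the number of requests in windows $1,\dots,J$ is stochastically dominated by a variable with
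\[
\text{mean}\le L\left(\frac{s^2+4\delta}{d^2}+\frac{C_\delta}{d}\right)H_J,\qquad\text{variance}\le C_\delta\, d^{-5}LH_J,
\]
where $C_\delta$ depends only on $\delta$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:audit} gives the proof. The evidence against the threshold is an explosion, which has probability zero in case (b). False alarms can therefore be made rare without raising the expected cost.

\subsection{The Full Procedure}
\label{sec:procedure}
Take $\delta:=\varepsilon/8$ and an integer $k_0\ge21$, which Appendix~\ref{app:upper} fixes as a function of $K,\alpha,\varepsilon$. Put
\[
\omega_k:=K4^{k^2},\qquad T_k:=k\omega_k,\qquad e_k:=k^{-1/4}.
\]
Split $\alpha$ into $\alpha_0:=\alpha^{1+\delta}$ and $\alpha_r:=(\alpha-\alpha_0)2^{-r}$ for $r\ge1$, and let $L_r:=\log(1/\alpha_r)$.

\paragraph{Pilot pulls.} For every $k\ge1$, pull arm $w$ at round $\omega_k-w$. Let $\hat\mu_k(w)$ and $\hat v_k(w)$ be the mean and unbiased variance of the first $k$ pilot rewards of $w$. Let $\hat w_k$ maximize $\hat\mu_k$, with ties broken by index. For $w\ne\hat w_k$ set
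\begin{align*}
d_k(w)&:=\min\{\rho,\ \hat\mu_k(\hat w_k)-\hat\mu_k(w)\}-6e_k,\\
c_k(w)&:=\hat\mu_k(w)+e_k+d_k(w),\qquad s_k^2(w):=\hat v_k(w)+\delta .
\end{align*}

\paragraph{Stages.} Stage $k$ is \textit{eligible} if $k\ge k_0$ and $d_k(w)\ge e_k$ for all $w\ne\hat w_k$. An eligible stage is launched after round $\omega_k$ and runs through round $T_{k+1}$. It audits each $w\ne\hat w_k$ with parameters $c_k(w)$, $d_k(w)$, $s_k^2(w)$ and $L_r$, where $r$ is the number of alarms raised before the launch. Its window $j$ consists of the rounds in $(j\omega_k,(j+1)\omega_k]$ and has $m=2^{k^2}$ blocks. Only consecutive stages overlap.

\paragraph{Alarms.} An alarm is raised, and all running stages are cancelled, when
\begin{enumerate}
\item[(A1)] an audit of stage $k$ is about to take more than $k^4$ scores;
\item[(A2)] a probe has scored the last block of its window and has not stopped; or
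\item[(A3)] a round is claimed twice, by two requests or by a request and a pilot pull.
\end{enumerate}
Until it is cancelled, each audit coincides with its ideal version. Pilot pulls are never cancelled.

\paragraph{Other rounds.} On every unclaimed round $t$, pull an arm that maximizes the UCB-V index \citep{AMS}
\[
\bar Y+\sqrt{2Vx_t/N}+3x_t/N,\qquad x_t:=(1+\delta)\log t .
\]
Here $N$, $\bar Y$ and $V$ are the number, mean and empirical variance (with divisor $N$) of \textit{all} earlier rewards from that arm. The index is $+\infty$ when $N=0$.

\paragraph{Reported bounds.} Let $T_k<t\le T_{k+1}$. If stage $k$ was launched and has not been cancelled by the end of round $t$, report
\begin{equation}
\label{eq:report}
\ell_t(\hat w_k,w):=\frac1t\sum_{j\le t}\mathbf 1\{W_j=\hat w_k\}Y_j(W_j)-c_k(w)-e_k,\qquad w\ne\hat w_k .
\end{equation}
All bounds not specified by \eqref{eq:report} are set to $-1$.

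\section{Related Work and Limitations}
\label{sec:related}

\subsection{Comparison with Related Works}
The estimands and the validity requirement are those of \citet{Ham}. Their exact confidence sequence builds on \citet{Howard} and shares its floor on the assignment probabilities. \citet{LB} allow exploration probabilities that decay more slowly than $t^{-1/4}$. \citet{WS} give confidence sequences for time-varying policy values without a floor, and \citet{LZ} develop design-based limit theory for adaptive experiments. These methods use inverse propensity weights, and the papers do not determine the least regret compatible with validity.

Trade-offs between regret and inference for stationary rewards are studied by \citet{SW} and \citet{MCW}. \citet{SaW} treat current effects under smooth drift. Those results are minimax rates, and they require validity only within a reward model.

The closest work technically is the best-of-both-worlds literature. \citet{BS} guard against non-stochastic rewards at a stochastic regret of order $\log^2T$. \citet{AC} show that this order is essentially necessary for a polynomially small failure probability. They also obtain $O(\log T)$ stochastic regret together with an adversarial pseudo-regret guarantee, using weak tests with a bounded number of pulls per phase. Those tests do not give a confidence statement. Our lower bound sharpens their change of measure by optimizing the shape of the alternative. \citet{AY} study a fixed-budget identification problem in both worlds. To our knowledge, neither an exact design-based confidence sequence that stays significant under $O(\log T)$ regret nor the constant in Corollary~\ref{cor:price} appears in the literature.

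Several ingredients are classical. A probe is a randomly started CUSUM excursion \citep{Page}. Sampling only while the data look suspicious is the idea behind dynamic sampling for change detection \citep{Assaf,BV} and adaptive sensing \citep{CT}. Identity~\eqref{eq:ballot} is the usual time reversal from queueing theory, and the branching representation of \eqref{eq:rate} is that of \citet{HO}. The new steps are the bound for a probe on an arbitrary table (Lemma~\ref{lem:probe}), the kernel in \eqref{eq:rate}, and the inequality that proves this kernel optimal (Lemma~\ref{lem:hardy}).

\subsection{Limitations}
Our bounds match in the leading term as $\rho_w\to0$. We do not determine the exact constant for a fixed large gap. Coverage is exact at all times, but the regret and precision statements are asymptotic. The schedule in Section~\ref{sec:procedure} is chosen for ease of proof, and its burn-in is far too long for practical use. Finally, the proof of coverage relies on Assumption~\ref{as:table} and does not cover rewards that react to earlier actions.

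\appendix

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
Write $\mu=\mu_w$, $\sigma=\sigma_w$ and $L=\log(1/\alpha)$. For $0\le x<1$, let $\nu^x$ have density $1+x(y-\mu)$ with respect to $\nu_w$. Its mean is $\mu+x\sigma^2$. Since $-\log(1+z)\le-z+z^2/\{2(1-|z|)\}$ for $|z|<1$,
\begin{equation}
\label{eq:kl}
\KL(\nu_w,\nu^x)\le\frac{x^2\sigma^2}{2(1-x)} .
\end{equation}

To prove \eqref{eq:lower} we may assume $2\rho_w<\sigma^2$. Fix $\lambda\in(2\rho_w/\sigma^2,1)$. Let $P^t$ be the law obtained from $P_\nu$ by drawing $Y_j(w)$ from $\nu^{\lambda j/t}$ for $j\le t$. Under $P^t$, the estimand $\tau_t(w^*,w)$ converges in probability to $\Delta_w-\lambda\sigma^2/2<\Delta_w-\rho_w$. Let $\mathcal A_t$ be the event in \eqref{eq:precise}. Conditioning on the table and using validity gives $\limsup_tP^t(\mathcal A_t)\le\alpha$, whereas $P_\nu(\mathcal A_t)\to1$.

Let $p_j:=P_\nu(W_j=w)$. The chain rule for the divergence between the laws of the observed data, the data-processing inequality and \eqref{eq:kl} give
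\[
\frac{\lambda^2\sigma^2}{2(1-\lambda)}\sum_{j\le t}p_j\frac{j^2}{t^2}\ \ge\ L-o(1).
\]
Multiply by $\frac12t^2\{t^{-2}-(t+1)^{-2}\}\sim1/t$ and sum over $t\le T$. On the left the sum over $t\ge j$ telescopes, so
\[
\frac{\lambda^2\sigma^2}{4(1-\lambda)}\,E_\nu N_T(w)\ \ge\ (L-o(1))\log T .
\]
Letting $\lambda\downarrow2\rho_w/\sigma^2$ proves \eqref{eq:lower}.

For a uniformly good procedure, $\liminf_TE_\nu N_T(w)/\log T\ge1/\KL(\nu_w,\nu')$ for every law $\nu'$ on $[0,1]$ with mean above $\mu_{w^*}$ \citep{LR,BK}. If $\Delta_w<\sigma^2$, take $\nu'=\nu^x$ with $x\downarrow\Delta_w/\sigma^2$. This gives the lower bound $2(\sigma^2-\Delta_w)/\Delta_w^2$, which holds trivially if $\Delta_w\ge\sigma^2$. Combining it with \eqref{eq:lower} and $\rho_w\le\Delta_w$ proves the second claim. \qed

\section{Proof of Theorem~\ref{thm:audit}}
\label{app:audit}

\paragraph{Step 1: Scores dominate a fixed noise}

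\begin{lemma}
\label{lem:score}
For each $\delta\in(0,1/8]$ there are an integer $n$ and a bounded symmetric variable $\zeta$ with the following properties. Let $c\in[0,1]$ and $s^2\in[\delta,1]$. Let $X$ be the score \eqref{eq:score} of $iid$ draws from any law on $[0,1]$, let $\sigma^2$ be the variance of that law, and let $h:=EX=\sqrt n(Ey_1-c)$. Then
\begin{enumerate}
\item[(i)] $Eg(X)\ge Eg(h+s\zeta)$ for every convex $g$;
\item[(ii)] $\log Ee^{\gamma s\zeta}\ge s_0^2\gamma^2/2$ for $0\le\gamma\le1/b$;
\item[(iii)] if $\sigma^2\le s^2$, then $\Var X\le(1+\delta)s^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z$ be standard normal, and let $\zeta$ be $Z$ clipped to $[-A,A]$, with $A$ so large that $E\zeta^2\ge1-\delta/2$. Put $\beta:=E(Z-A)^+>0$. Choose $n$ with $3n^{-1/4}\le\beta\sqrt\delta$ and $n^{-1/2}\le\delta^2$.

Changing one $y_i$ changes $\hat v$ by at most $1/n$. The Efron--Stein inequality therefore gives $E|\hat v-\sigma^2|\le n^{-1/2}$. Since $\Var X=\sigma^2+E(s^2-\hat v)^+$, part (iii) follows.

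Let $X'$ be $X$ with $\hat v$ replaced by $\sigma^2$. Then $E|X-X'|\le E|\hat v-\sigma^2|^{1/2}\le n^{-1/4}$. For $iid$ centered $D_i$ with variance $v$, the Wasserstein-1 distance from $n^{-1/2}\sum_iD_i$ to $\sqrt vZ$ is at most $E|D_1|^3/(v\sqrt n)$ \citep{Gold}. The variable $X'-h$ has this form, with $|D_i|\le2$ and $v=\max\{s^2,\sigma^2\}$. Hence $X-h$ is within distance $3n^{-1/4}\le s\beta$ of $\sqrt vZ$. Since $v\ge s^2$, for $|x|\le sA$ we get
\[
E(X-h-x)^+\ \ge\ E(sZ-x)^+-s\beta\ =\ E(s\zeta-x)^+ .
\]
For $|x|>sA$ we have $E(s\zeta-x)^+=(-x)^+\le E(X-h-x)^+$ by Jensen's inequality. Both $X-h$ and $s\zeta$ are centered, so these inequalities give the convex order (i).

For (ii), symmetry gives $Ee^{\gamma s\zeta}\ge1+u$ with $u:=(1-\delta/2)s^2\gamma^2/2\le1/(8n)\le\delta$. Finally, $\log(1+u)\ge u(1-\delta/2)\ge s_0^2\gamma^2/2$.
\end{proof}

On a fixed table, the rewards in a score are $iid$ from the empirical law of the block. The lemma therefore applies to every block of every table.

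\paragraph{Step 2: One probe on an arbitrary table}

\begin{lemma}
\label{lem:probe}
Consider an ideal probe in a window with average reward $\bar y$, and put $\bar h:=\sqrt n(\bar y-c)$. Let $0<\theta\le\kappa$ and $\psi:=1-Ee^{-\theta\Lambda}$. Then
\[
\bar h\ \le\ B\psi-\frac{s_0^2\theta}{2B\psi}.
\]
In the $iid$ setting of Theorem~\ref{thm:audit}(b), $E\Lambda\le1/\kappa$ and $P(\Lambda>r)\le e^{-rd^2/8}$ for integers $r\ge1$.
\end{lemma}

\begin{proof}
Let $(X_i)_{i\in\mathbb Z}$ be independent, with $X_i$ distributed as a score of block $i$ modulo $m$. Put $h_i:=EX_i$, so that $\bar h$ is the average of $h_1,\dots,h_m$. Define
\[
V_j^r:=\max_{0\le l\le r}(X_{j-l+1}+\dots+X_j).
\]
For $r\ge1$, subtracting the shorter suffix sums from the longest one gives
\[
V_j^r-V_j^{r-1}=\Big[\min_{1\le l\le r}(X_{j-r+1}+\dots+X_{j-r+l})\Big]^+ .
\]
A probe that starts at block $j-r+1$ has $\Lambda>r$ exactly when $U$ is below this minimum, and the minimum is at most $b$. By periodicity,
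\begin{equation}
\label{eq:ballot}
P(\Lambda>r)=\frac1{mb}\sum_{j=1}^mE(V_j^r-V_j^{r-1}),\qquad r\ge1 .
\end{equation}
Let $z:=e^{-\theta}$, and let $M$ be independent of everything else with $P(M\ge r)=z^r$ for $r\ge0$. Since $\psi=(1-z)\sum_{r\ge0}z^rP(\Lambda>r)$,
\[
\frac{b\psi}{1-z}=b+\frac1m\sum_{j=1}^mEV_j^M .
\]
Each $V_j^r$ is convex in each score. By Lemma~\ref{lem:score}(i), with $\zeta_i$ independent copies of $\zeta$,
\[
\frac1m\sum_{j=1}^mEV_j^M\ \ge\ \frac1m\sum_{j=1}^mE\max_{0\le l\le M}\sum_{i=1}^l(h_{j-i+1}+s\zeta_i)\ \ge\ E\max_{0\le l\le M}S_l,
\]
where $S_l:=\sum_{i\le l}(\bar h+s\zeta_i)$. The last step holds because an average of maxima is at least the maximum of the averages. Lemma~\ref{lem:score}(i) with $g(x)=(x-b)^+$ shows that the steps of $S$ are at most $b$. Setting $\gamma:=(1-z)/(b\psi)$, we have
\begin{equation}
\label{eq:gamma}
1/\gamma\ \ge\ b+E\max_{0\le l\le M}S_l ,
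\end{equation}
and in particular $\gamma\le1/b$.

We claim that $zEe^{\gamma S_1}\le1$. Otherwise $zEe^{\gamma'S_1}=1$ for some $\gamma'\in(0,\gamma)$. Tilt the step law by the density $ze^{\gamma'S_1}$, and write $\tilde E$ for the tilted expectation. The convex function $u\mapsto zEe^{uS_1}$ rises from $z<1$ to $1$ on $[0,\gamma']$, so the tilted walk has positive drift. Let $\iota$ be the first time $S$ exceeds $x\ge0$. Then
\[
P\Big(\max_{l\le M}S_l>x\Big)=Ez^{\iota}=\tilde Ee^{-\gamma'S_\iota}\ge e^{-\gamma'(x+b)} .
\]
Integrating over $x$ gives $E\max_{l\le M}S_l\ge e^{-\gamma'b}/\gamma'\ge1/\gamma'-b$. With \eqref{eq:gamma} this implies $\gamma\le\gamma'$, a contradiction.

The claim and Lemma~\ref{lem:score}(ii) give $\bar h\le\theta/\gamma-s_0^2\gamma/2$. The right side decreases in $\gamma$. Also $\gamma\ge\theta/(B\psi)$, because $1-e^{-\theta}\ge\theta/(1+\theta)$ and $\theta\le\kappa$. This proves the first assertion.

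In the $iid$ setting, summing \eqref{eq:ballot} gives $E\Lambda=1+b^{-1}E\sup_{l\ge0}(X_1+\dots+X_l)$. For a random walk with negative drift, the expected supremum is at most $\Var X/(2|EX|)$ \citep{King}. Here $EX\le-\sqrt nd$ and $\Var X\le(1+\delta)s^2$, so $E\Lambda\le1/\kappa$. Finally, $\Lambda>r$ forces $X_1+\dots+X_r>0$, and Hoeffding's inequality gives the tail bound.
\end{proof}

\paragraph{Step 3: A sharp integral inequality}

\begin{lemma}
\label{lem:hardy}
For every positive step function $f$ on $(0,J]$,
\[
\int_0^Jf(v)\,dv\ \cdot\iint_{0<u<v\le J}\frac{u\,f(v)}{v^2f(u)}\,du\,dv\ \ge\ \int_0^Jvf(v)\,dv ,
\]
with equality when $f$ is constant.
\end{lemma}

\begin{proof}
Put
\[
F(t):=\int_0^tf(u)\,du,\qquad G(t):=\int_0^t\frac{u}{f(u)}\,du,\qquad I(t):=\int_0^t\frac{f(v)G(v)}{v^2}\,dv .
\]
The left side of the lemma is $F(J)I(J)$, and $(FI)'(t)=f(t)\{I(t)+F(t)G(t)/t^2\}$ almost everywhere. It therefore suffices to show that $I(t)+F(t)G(t)/t^2\ge t$ for each $t$.

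Fix $t$, and put $\beta:=G(t)/t^2$ and $r(u):=\sqrt{G(u)/\beta}$. Then $r(0)=0$, $r(t)=t$, and $f(u)=u/\{2\beta r(u)r'(u)\}$ almost everywhere. The AM--GM and Cauchy--Schwarz inequalities give
\[
I(t)+\beta F(t)=\int_0^t\beta f\Big(\frac{r^2}{u^2}+1\Big)du\ \ge\ \int_0^t\frac{2\beta fr}{u}\,du=\int_0^t\frac{du}{r'}\ \ge\ \frac{t^2}{\int_0^tr'\,du}=t .
\]
For constant $f$ we have $r(u)=u$, and both inequalities are equalities.
\end{proof}

\paragraph{Step 4: Proof of part (a)}
Let $\Lambda_j$ be the length of a probe in window $j$, and fix $\eta\in(0,\kappa/2]$. Define, backwards from $i=J$,
\[
\theta_i:=\eta+\kappa\sum_{j=i+1}^J\frac{i^2\psi_j}{j^2(j-1)},\qquad\psi_i:=1-Ee^{-\theta_i\Lambda_i}\in(0,1].
\]
We have
\begin{equation}
\label{eq:half}
\sum_{j>i}\frac{i^2}{j^2(j-1)}\ \le\ \frac{i^2}2\sum_{j>i}\Big(\frac1{(j-1)^2}-\frac1{j^2}\Big)=\frac12 ,
\end{equation}
so $\theta_i\le\kappa$.

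Given the earlier windows, $R_j$ is compound Poisson, and the expectation of $e^{-\theta_jR_j}$ is $e^{-\lambda_j\psi_j}$, where $\lambda_j$ is the mean \eqref{eq:rate}. Integrating out $R_J,R_{J-1},\dots,R_1$ in turn, with $e^{-\infty}=0$, gives the exact formula
\begin{equation}
\label{eq:laplace}
Ee^{-\eta(R_1+\dots+R_J)}=e^{-aF},\qquad F:=\sum_{j\le J}\psi_j/j .
\end{equation}

Put $f_j:=\psi_j/j$ and $f(u):=f_{\lceil u\rceil}$, and let $I$ be the double integral in Lemma~\ref{lem:hardy}. The part of $I$ with $\lceil u\rceil=i<j=\lceil v\rceil$ is at most $if_j/\{j(j-1)f_i\}$. The part with $\lceil u\rceil=\lceil v\rceil=j$ is at most $\int_{j-1}^j(v-j+1)v^{-1}dv\le1/j$. Therefore
\[
\sum_{i\le J}\frac{\theta_i}{\psi_i}\ \ge\ \kappa\sum_{i<j\le J}\frac{if_j}{j(j-1)f_i}\ \ge\ \kappa(I-H_J).
\]
Lemma~\ref{lem:hardy} also gives
\[
\sum_{j\le J}\psi_j=\int_0^Jvf(v)\,dv+\frac F2\ \le\ F\Big(I+\frac12\Big).
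\]
Let $F_0:=s_0^2\kappa/(2B^2)=L/a$. Summing Lemma~\ref{lem:probe} over the windows yields
\[
\sqrt n\sum_{j\le J}(\bar y_j-c)\ \le\ BF\Big(I+\frac12\Big)-BF_0(I-H_J).
\]
If $F\le F_0$, the right side is at most $BF_0(H_J+1/2)\le H_J$, since $BF_0\le1/2$. This contradicts the hypothesis. Hence $F>F_0$, and \eqref{eq:laplace} is at most $e^{-L}$. Letting $\eta\downarrow0$ gives $P(R_1+\dots+R_J<\infty)\le e^{-L}$.

\paragraph{Step 5: Proof of part (b)}
Regard the probes produced by the term $a/j$ in \eqref{eq:rate} as immigrants, and the others as children of earlier probes. The number of immigrants in the first $J$ windows is Poisson with mean $aH_J$. Probe lengths are now $iid$. By \eqref{eq:half}, each family is dominated by a branching process in which a probe of length $\Lambda$ has a Poisson number of children with mean $\kappa\Lambda/2$.

The mean number of children is at most $1/2$ by Lemma~\ref{lem:probe}. Hence the total length $\Sigma$ of a dominating family has $E\Sigma\le2/\kappa$. Let $\Sigma_g$ be the total over its first $g$ generations. Conditioning on the root gives
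\[
E\Sigma_{g+1}^2=E\Lambda^2\Big(1+\frac\kappa2E\Sigma_g\Big)^2+\frac\kappa2\,E\Lambda\,E\Sigma_g^2\ \le\ 4E\Lambda^2+\frac12E\Sigma_g^2 .
\]
Thus $E\Sigma^2\le8E\Lambda^2$, which is at most a constant times $d^{-4}$ by the tail bound in Lemma~\ref{lem:probe}.

Each score makes $n$ requests. The number of requests is therefore dominated by a compound Poisson variable with variance $n^2aH_JE\Sigma^2\le C_\delta d^{-5}LH_J$ and with mean at most
\[
\frac{2na}{\kappa}H_J=\frac{\{8n+(1+\delta)s^2/d\}^2}{(1-\delta)s^2}\,LH_J\ \le\ \Big(\frac{s^2+4\delta}{d^2}+\frac{C_\delta}d\Big)LH_J .
\]
Here we used $(1+\delta)^2/(1-\delta)\le1+4\delta$, $\delta\le s^2\le1$ and $d\le1$. \qed

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}
Write $L=\log(1/\alpha)$. Below, $C$ and $C_1$ depend only on $K,\alpha,\delta$. They do not depend on $k_0$, $\rho$ or the instance. Choose $C_1$ so that $L_r\le L_0+C_1r$ for all $r$.

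\paragraph{Step 1: Coverage on every table}
Fix a table. Pilot rounds are deterministic, so eligibility, $\hat w_k$, $c_k$, $d_k$ and $s_k^2$ are deterministic too. Call a round $t\in(T_k,T_{k+1}]$ \textit{bad} if stage $k$ is eligible and $Q_t(w)>c_k(w)+e_k$ for some $w\ne\hat w_k$. The first term of \eqref{eq:report} never exceeds $Q_t(\hat w_k)$, so coverage can fail only at a bad round.

Let $t$ be bad, with stage $k$ and offending arm $w$. The first $J:=\lfloor t/\omega_k\rfloor-1\ge k-1$ windows of that stage end by round $t$. They contain all but at most $2\omega_k$ of the first $t$ rounds. Hence
\begin{equation}
\label{eq:bad}
\sum_{j\le J}\{\bar y_j-c_k(w)\}\ \ge\ Je_k-2\ \ge\ J(J+1)^{-1/4}-2\ >\ H_J ,
\end{equation}
where the last inequality holds because $J\ge20$.

Let $\mathcal E_r$ be the event that coverage fails at a time when exactly $r$ alarms have been raised. Condition on the history up to the $r$th alarm, or on nothing if $r=0$. Let $t^*$ be the first bad round that belongs to a stage not yet launched. This round, its stage and an offending arm are determined by the conditioning. All stages launched earlier have ended or been cancelled, so $\mathcal E_r$ is impossible if there is no such round. Otherwise $\mathcal E_r$ requires that no further alarm is raised through round $t^*$.

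In that case the audit of the offending arm is launched at level $L_r$ with fresh randomness, and it agrees with its ideal version through round $t^*$. By rule (A2), the ideal version has not exploded in the windows completed by then. Theorem~\ref{thm:audit}(a) and \eqref{eq:bad} give $P_y(\mathcal E_r)\le e^{-L_r}=\alpha_r$. Since $\sum_r\alpha_r=\alpha$, part (a) follows.

\paragraph{Step 2: Few alarms on an instance}
Fix an instance. Give each probe its own stream of $iid$ answers from the law of its arm, and let a pull made for a request return the corresponding answer. By (A3), no round serves two purposes, so this construction has the correct law. Given the history at its launch, each audit is then an initial part of an ideal audit with $iid$ answers.

Let $\mathcal G_k$ be the event that $|\hat\mu_k(w)-\mu_w|\le e_k$ and $|\hat v_k(w)-\sigma_w^2|\le\delta$ for all $w$. The bounded differences inequality gives
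\[
P_\nu(\mathcal G_k^c)\le2Ke^{-2\sqrt k}+2Ke^{-2k\delta^2}\le Ck^{-6}.
\]
On $\mathcal G_k$, every audit of an eligible stage $k$ has $\mu_w\le c_k(w)-d_k(w)$ and $\sigma_w^2\le s_k^2(w)$, so Theorem~\ref{thm:audit}(b) applies. The stage has $J_k=(k+1)4^{2k+1}-1$ windows, and
\begin{equation}
\label{eq:H}
H_{J_k}=g_k+O(\log k),\qquad g_k:=\log(\omega_{k+1}/\omega_k)=(2k+1)\log4 .
\end{equation}
Every alarm cancels a stage, so at most $k$ alarms precede stage $k$, and its evidence level is at most $Ck$. Also $d_k(w)^{-2}\le\sqrt k$. By Markov's inequality, the probability that $\mathcal G_k$ holds and some ideal audit of stage $k$ takes more than $k^4$ scores is at most $Ck^{5/2}/k^4$. This covers (A1).

If no ideal audit of the stage takes more than $k^4$ scores, then (A2) requires that one of the first $k^4$ probes of some audit starts in the last $k^4$ blocks of its window. This has probability at most $Kk^82^{-k^2}$.

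For (A3), charge the collision to the request that was drawn later, or to the request if it collides with a pilot pull. Stage $k$ makes at most $Ck^4$ requests. Each is uniform on a block of at least $2^{k^2}$ rounds, of which at most $Ck^4$ are already claimed. The probability that stage $k$ is charged is therefore at most $Ck^82^{-k^2}$.

Each stage causes at most one alarm. The total number $r_\infty$ of alarms thus satisfies
\[
E_\nu r_\infty\le\sum_{k\ge k_0}Ck^{-3/2}.
\]
Fix $k_0\ge21$ so large that $C_1E_\nu r_\infty\le\delta L$ on every instance. Every stage uses an evidence level at most $\bar L:=L_0+C_1r_\infty$, where $L_0=(1+\delta)L$.

\paragraph{Step 3: Pulls made by audits}
Fix $w\ne w^*$. From here on, $o(\cdot)$ and $O(\cdot)$ may depend on the instance and on $\rho$. For all large $k$, on $\mathcal G_k$, stage $k$ is eligible, $\hat w_k=w^*$, $s_k^2(w)\le\sigma_w^2+2\delta$, and
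\begin{equation}
\label{eq:d}
\rho_w-8e_k\le d_k(w)\le\rho_w-4e_k .
\end{equation}
Let $A_k\le nk^4$ be the number of pulls of $w$ made by stage $k$. Put
\[
\Gamma:=\frac{\sigma_w^2+6\delta}{\rho_w^2}+\frac{C_\delta}{\rho_w},\qquad\Xi_k:=(A_k-\bar L\Gamma g_k)^+ .
\]
Condition on the history at the launch, on $\mathcal G_k$, and let $L'\le\bar L$ be the level used. By Theorem~\ref{thm:audit}(b), \eqref{eq:H} and \eqref{eq:d}, $A_k$ is dominated by a variable with mean at most $L'\{\Gamma g_k+o(k)\}$ and variance $O(L'k)$. Consequently
\begin{equation}
\label{eq:xi}
E_\nu\Xi_k\le nk^4P_\nu(\mathcal G_k^c)+o(k)\,E_\nu\bar L+O(\sqrt k)\,E_\nu\sqrt{\bar L}=o(k).
\end{equation}

\paragraph{Step 4: Pulls made by the index}
Under $P_\nu$, the successive rewards observed from each arm are $iid$. We use Theorem~1 of \citet{AMS}: for $iid$ variables in $[0,1]$ with mean $\mu$, any $x>0$, $q\in(1,3]$ and $t\ge3$, the bound
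\[
|\bar Y_N-\mu|\le\sqrt{2V_Nx/N}+3x/N
\]
holds for all $N\le t$ with probability at least $1-3(\log t/\log q)e^{-x/q}$. Take $x=x_t$ and $q=1+\delta/2$. It follows that the expected number of rounds at which the index of $w^*$ is below $\mu_{w^*}$ is finite.

Fix a small $\iota\in(0,\Delta_w)$. Call $N$ \textit{atypical} if $N=0$, or if the first $N$ rewards of $w$ have mean above $\mu_w+\iota$ or empirical variance above $\sigma_w^2+\iota$. By Hoeffding's inequality, the expected number of atypical $N$ is finite. Call an index pull of $w$ at round $t$ \textit{exceptional} if $N_{t-1}(w)$ is atypical or the index of $w^*$ is below $\mu_{w^*}$. The total number $\Xi_0$ of exceptional pulls has finite mean.

At any other index pull of $w$, the count $N=N_{t-1}(w)$ satisfies
\[
\Delta_w-\iota\le\sqrt{2(\sigma_w^2+\iota)x_t/N}+3x_t/N,\qquad\text{hence}\qquad\frac N{x_t}\le\frac{2(\sigma_w^2+\iota)}{(\Delta_w-\iota)^2}+\frac6{\Delta_w-\iota}.
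\]
For small enough $\iota$ this gives
\[
N_{t-1}(w)\le\Gamma'\log t,\qquad\Gamma':=\frac{2(\sigma_w^2+6\delta)}{\Delta_w^2}+\frac7{\Delta_w}.
\]

\paragraph{Step 5: The two costs combine by a maximum}
Let $t'\le T$ be the last non-exceptional index pull of $w$, with $t'=1$ if there is none. Then $N_{t'}(w)\le1+\Gamma'\log t'$. Each later pull of $w$ up to time $T$ is exceptional, or a pilot pull, or belongs to a stage with $T_{k+1}>t'$ and $\omega_k<T$. There are $O(\sqrt{\log T})$ pilot pulls. The stages in question have $k\le\sqrt{\log T}$, and their $g_k$ sum to at most $\log(T/t')+O(\sqrt{\log T})$. Therefore
\[
N_T(w)\le\Gamma'\log t'+\bar L\Gamma\log(T/t')+\Xi_0+\sum_{1\le k\le\sqrt{\log T}}\Xi_k+(1+\bar L)\,O(\sqrt{\log T}).
\]
The first two terms sum to at most $\max\{\Gamma',\bar L\Gamma\}\log T$. By \eqref{eq:xi}, the remaining terms have expectation $o(\log T)$. The choice of $k_0$ now gives
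\[
\limsup_{T\to\infty}\frac{E_\nu N_T(w)}{\log T}\le\max\{\Gamma',L_0\Gamma\}+\delta L\Gamma\le(1+2\delta)\max\{\Gamma',L\Gamma\}.
\]
Since $\sigma_w^2\le1/4$ and $\delta\le1/8$, we have $(1+2\delta)(\sigma_w^2+6\delta)\le\sigma_w^2+8\delta=\sigma_w^2+\varepsilon$. This proves part (c).

\paragraph{Step 6: Precision}
Almost surely, $r_\infty<\infty$ and $\mathcal G_k$ holds for all large $k$. Every late stage is then launched with $\hat w_k=w^*$ and is never cancelled. By \eqref{eq:d},
\[
c_k(w)+e_k\le\mu_w+3e_k+d_k(w)\le\mu_w+\rho_w-e_k .
\]
Part (c), Markov's inequality and the Borel--Cantelli lemma along powers of two give $\sum_{w\ne w^*}N_t(w)=O(\sqrt t)$ almost surely. Also $Q_t(w^*)=\mu_{w^*}+O(t^{-1/3})$ almost surely. The first term of \eqref{eq:report} is therefore at least $\mu_{w^*}-O(t^{-1/3})$. For $T_k<t\le T_{k+1}$ we have $e_k\ge(\log t)^{-1/8}$, so
\[
\ell_t(w^*,w)\ \ge\ \Delta_w-\rho_w+(\log t)^{-1/8}-O(t^{-1/3})\ >\ \Delta_w-\rho_w
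\]
for all large $t$. This proves part (b). \qed

\end{document}
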